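# An Exact PAC-Bayesian Domain Adaptation Bound, with Optimal Generalization Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study domain adaptation for majority votes under the assumption of Germain et al. (2016), namely that the target-to-source density ratio has $L^q$ norm at most $\beta$. Their bound balances the voters' target disagreement against their source joint error. We replace the disagreement by an arbitrary function of the input. The best choice gives exactly the largest target risk compatible with the assumptions, for the Gibbs classifier and for the majority vote. We then prove a PAC-Bayesian version that needs no estimate of the ratio. For $m_s$ source examples, $m_t$ unlabeled target examples and Kullback–Leibler complexity $K$, its complexity term has order
$$(\beta^pK/m_s)^{1/\max(p,2)}+\sqrt{K/m_t},\qquad \tfrac1p+\tfrac1q=1,$$
over a class of functions that contains the disagreement. We show that this order is optimal, up to a universal constant, in all parameters at once. Finally, we specialize the result to linear classifiers.

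## 1. Introduction

A classifier trained on the patients of one hospital may have to serve another hospital, whose records carry no diagnosis. This is an instance of *unsupervised domain adaptation*: labels come from a source distribution, while performance is measured on a target distribution. The usual remedies reweight the source examples (Cortes et al., 2010), learn a shared representation (Ganin et al., 2016), or control a distance between the marginals (Ben-David et al., 2010; Germain et al., 2013).

For weighted majority votes, Germain et al. (2016; 2020) took a different route. They bound the target risk by the voters' disagreement on the target, their joint error on the source multiplied by a divergence $\beta_q$, and a term for the region that the source does not cover. Their analysis leaves two questions. How small can a bound be under these assumptions? How many examples are needed to certify a better one?

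In this paper, we answer the first question exactly (Theorem 3). The new bound still has three terms. It never exceeds the previous PAC-Bayesian bound or the distributionally robust bound of Duchi & Namkoong (2021), and it can equal $0$ when both are vacuous. It rests on a duality argument of a familiar kind, discussed in Section 5.3.

Most of our work concerns the second question. We prove a generalization bound for every $q\in(1,\infty]$ (Theorem 7), whereas the earlier one treats $q=\infty$. It reaches the exact value in the limit (Corollary 8). Its complexity term has no logarithmic factor in the sample sizes and is minimax optimal (Theorem 9). The key step is to apply Hölder's inequality on the sample, after concentration has been used.

Sections 2 and 3 give the setting and the earlier bounds. Section 4 contains the exact bound, and Section 5 places it in the literature. Generalization guarantees follow in Section 6, and linear classifiers in Section 7.

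## 2. The Domain Adaptation Setting

Let $X$ be a measurable space and $Y=\{-1,1\}$. The *source* and *target domains* $\mathcal S,\mathcal T$ are distributions on $X\times Y$, with marginals $\mathcal S_X,\mathcal T_X$. We observe independent samples $S\sim\mathcal S^{m_s}$ and $T\sim\mathcal T_X^{m_t}$, whose empirical means are written $\widehat{\mathbf E}_S$ and $\widehat{\mathbf E}_T$. We write $\|f\|_p$ for the $L^p(\mathcal S)$ norm, $\|f\|_{p,S}$ for its empirical version, and $f_+=\max(f,0)$. Throughout, $q\in(1,\infty]$ and $1/p+1/q=1$. All functions and suprema are assumed measurable.

**Majority votes.** Let $\mathcal H$ be a set of voters $h:X\to Y$, with a prior $\pi$. A posterior $\rho$ defines the *vote* and the *Gibbs loss*
$$V_\rho(x)=\mathop{\mathbf E}_{h\sim\rho}h(x),\qquad W_\rho(x,y)=\tfrac12\big(1-yV_\rho(x)\big).$$
The Gibbs risk is $R_{\mathcal T}(G_\rho)=\mathbf E_{\mathcal T}W_\rho$. The majority vote risk is $R_{\mathcal T}(B_\rho)=\mathcal T(yV_\rho\le0)$, so ties count as errors. The expected disagreement and the expected joint error are
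$$\mathrm d_{\mathcal T_X}(\rho)=\tfrac12\mathbf E_{\mathcal T_X}(1-V_\rho^2),\qquad \mathrm e_{\mathcal S}(\rho)=\mathbf E_{\mathcal S}W_\rho^2 .$$

**Relation between the domains.** Let $\lambda$ be the product of $\mathcal S_X+\mathcal T_X$ with the counting measure on $Y$. The region outside the source support is $N=\{d\mathcal S/d\lambda=0\}$. The target decomposes as $\mathcal T=r\mathcal S+\nu$, where $\nu$ is its restriction to $N$. The quantities of Germain et al. (2016) are
$$\beta_q(\mathcal T\|\mathcal S)=\|r\|_q,\qquad \eta_{\mathcal T\setminus\mathcal S}=\sup_{h\in\mathcal H}\nu\big(h(x)\ne y\big).$$
We are given numbers $\beta>0$ and $\eta,\tau\ge0$ such that
$$\beta_q(\mathcal T\|\mathcal S)\le\beta,\qquad \eta_{\mathcal T\setminus\mathcal S}\le\eta,\qquad \mathcal T(N)\le\tau. \tag{1}$$
The last condition is optional. It is void for $\tau=1$, and it means $\mathcal T\ll\mathcal S$ for $\tau=0$.

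Every distribution with marginal $\mathcal T_X$ decomposes in the same way. We call it *admissible* if it satisfies (1), and we denote the set of these distributions by $\mathcal A$. All admissible targets give the same law to the observed samples.

## 3. Two Previous Bounds

Mansour et al. (2009) related source and target risks through the Rényi divergence, using Hölder's inequality. Germain et al. (2016) applied this step to the joint error alone, since the rest of the Gibbs risk does not involve labels.

**Theorem 1** (Germain et al., 2016, Theorem 3). *Under (1), for every $\rho$ on $\mathcal H$,*
$$R_{\mathcal T}(G_\rho)\le\tfrac12\mathrm d_{\mathcal T_X}(\rho)+\beta\,\mathrm e_{\mathcal S}(\rho)^{1/p}+\eta .$$

The majority vote is then bounded by twice this value. The original statement allows any $q>0$, but only $q>1$ is of interest. At $q=1$ the bound does not use the source errors. For $q<1$ it fails: with a single voter that always errs, and $\mathcal T$ equal to $\mathcal S$ conditioned on an event of mass $s<1$, it reads $1\le s^{1/q-1}$.

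Distributionally robust optimization gives the best bound that ignores $\mathcal T_X$.

**Theorem 2** (Duchi & Namkoong, 2021, Lemma 1; Rockafellar & Uryasev, 2000, for $q=\infty$). *For every bounded loss $\ell$ and every $\beta>1$,*
$$\sup_{\mathcal T'\ll\mathcal S,\ \beta_q(\mathcal T'\|\mathcal S)\le\beta}\mathbf E_{\mathcal T'}\ell\;=\;\inf_{t\in\mathbb R}\Big\{t+\beta\|(\ell-t)_+\|_p\Big\}.$$

We use these two results for comparison only.

## 4. An Exact Domain Adaptation Bound

Both theorems subtract a label-free quantity from the loss and charge the remainder to the source. We let this quantity be any bounded function $\phi:X\to\mathbb R$, which we call a *potential*.

**The uncovered region.** Let $\mathcal O$ be the set of nonnegative measures $\nu'$ carried by $N$ such that
$$\nu'_X\le\mathcal T_X,\qquad \nu'(N)\le\tau,\qquad \nu'(h(x)\ne y)\le\eta\quad\text{for all }h\in\mathcal H.$$
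Define $\eta[f]=\sup_{\nu'\in\mathcal O}\int f\,d\nu'$. Directly from the definition,
$$\eta[f]\le\tau\sup f_+,\qquad\text{and}\qquad \eta[f]\le c\,\eta\quad\text{whenever } f\le c\,W_\rho \text{ with } c\ge0. \tag{2}$$

**The bound.** For a bounded loss $\ell:X\times Y\to\mathbb R$, let
$$J(\ell,\phi)=\mathbf E_{\mathcal T_X}\phi+\beta\,\|(\ell-\phi)_+\|_p+\eta[\ell-\phi],\qquad \Psi(\ell)=\inf_\phi J(\ell,\phi).$$

**Theorem 3.** *Under (1), every bounded loss $\ell$ satisfies $\mathbf E_{\mathcal T}\ell\le\Psi(\ell)$. Moreover,*
$$\Psi(\ell)=\max_{\mathcal T'\in\mathcal A}\mathbf E_{\mathcal T'}\ell .$$

*Proof.* Let $\mathcal C=\{r'\ge0:\|r'\|_q\le\beta\}\times\mathcal O$, and set
$$F(r',\nu';\phi)=\mathbf E_{\mathcal T_X}\phi+\mathbf E_{\mathcal S}[r'(\ell-\phi)]+\int(\ell-\phi)\,d\nu'.$$
Hölder's inequality and its equality case give $\sup_{\mathcal C}F=J(\ell,\phi)$.

The first factor of $\mathcal C$ is convex and weak-star compact in $L^q(\mathcal S)$. The measures of $\mathcal O$ have $\lambda$-densities with values in $[0,1]$. These densities form a bounded, closed, convex subset of $L^2(\lambda)$, which is therefore weakly compact. The function $F$ is affine and continuous in $(r',\nu')$, and also in $\phi$ for the supremum norm.

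For such a function, with one variable in a compact convex set, the minimax theorem of Sion (1958) exchanges infimum and supremum. Hence
$$\Psi(\ell)=\max_{(r',\nu')\in\mathcal C}\ \inf_\phi F(r',\nu';\phi).$$
The maximum is attained because an infimum of continuous functions is upper semicontinuous.

The inner infimum is $-\infty$ unless $\mathcal T'=r'\mathcal S+\nu'$ has marginal $\mathcal T_X$. In that case $\mathcal T'\in\mathcal A$, and the infimum equals $\mathbf E_{\mathcal T'}\ell$. Every member of $\mathcal A$, including $\mathcal T$, arises in this way. ∎

**Explicit potentials.** Simple choices of $\phi$ already give new trade-offs.

**Corollary 4.** *Under (1), for every $\rho$ on $\mathcal H$ and every $s\in[0,1]$,*
$$R_{\mathcal T}(G_\rho)\le\tfrac12\mathrm d_{\mathcal T_X}(\rho)+\beta\,\big(\mathbf E_{\mathcal S}W_\rho^{2p}\big)^{1/p}+\eta, \tag{3}$$
$$R_{\mathcal T}(G_\rho)\le\tfrac12\mathbf E_{\mathcal T_X}\big(1-|V_\rho|\big)+\beta\,\|(-yV_\rho)_+\|_p+\eta, \tag{4}$$
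$$R_{\mathcal T}(B_\rho)\le\mathcal T_X\big(|V_\rho|\le s\big)+\beta\,\mathcal S\big(yV_\rho<-s\big)^{1/p}+2\eta. \tag{5}$$

*Proof.* Take $\ell=W_\rho$. The potentials $(1-V_\rho^2)/4$ and $(1-|V_\rho|)/2$ give $\ell-\phi=W_\rho^2$ and $\ell-\phi=(-yV_\rho)_+$, respectively. For (5), take $\ell=\mathbf I[yV_\rho\le0]\le2W_\rho$ and $\phi=\mathbf I[|V_\rho|\le s]$. In each case, apply (2). ∎

In (4) and (5), the divergence multiplies only terms on which the majority vote errs. In (5), only its confident errors count.

The next result shows that functions of the vote exhaust the information in disagreements and joint errors of all orders. Indeed, the joint law of the outputs of independent voters at $x$ depends only on $V_\rho(x)$.

**Corollary 5.** *Let $\tau=0$, and let $\ell$ be a bounded function of $(V_\rho(x),y)$. Consider the bounds on $\mathbf E_{\mathcal T}\ell$ that hold for all input spaces and voters, and that depend only on $q$, $\beta$, the source law of $(V_\rho,y)$ and the target law of $V_\rho$. The smallest of them is $\inf_uJ(\ell,u\circ V_\rho)$, where $u$ ranges over bounded functions on $[-1,1]$.*

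*Proof.* This quantity is a valid bound by Theorem 3. Now push both domains forward by $(x,y)\mapsto(V_\rho(x),y)$. The new density ratio is a conditional expectation of $r$, so (1) still holds. On $[-1,1]$, the voters $v\mapsto\operatorname{sign}(v-t)$, with $t$ uniform on $[-1,1]$, have vote $v$. Theorem 3, applied on this space, gives a problem with the same two laws whose target risk equals the stated infimum. ∎

## 5. Comparison With Related Works

### 5.1 On the two previous bounds

Since $W_\rho^{2p}\le W_\rho^2$, inequality (3) implies Theorem 1. Constant potentials give the bound of Theorem 2. For $q\le2$, the potential $\phi=0$ gives $R_{\mathcal T}(G_\rho)\le\beta\,\mathrm e_{\mathcal S}(\rho)^{1/p}+\eta$. In that range, the disagreement term of Theorem 1 can thus simply be deleted.

The gain can be as large as possible. Take $q=\infty$, $\beta\ge2$, $\eta=\tau=0$, and two inputs $x_1,x_2$, both labeled $+1$. The source gives mass $1/\beta$ to $x_1$, and the target gives it mass $1$. Let $h(x_1)=1$ and $h(x_2)=-1$. Let $\rho$ put weight $1-t$ on $h$ and weight $t$ on $-h$. The target Gibbs risk is then $t$, and the potential $(1-V_\rho)/2$ attains this value.

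| Bound | Value | Value at $t=0$ | Target Gibbs risk of its minimizer |
|---|---|---|---|
| Theorem 1 | $t+(\beta-1)(1-t)^2$ | $\beta-1$ | $1-\frac1{2(\beta-1)}$ |
| Theorem 2 | $\max(t,1-t)$ | $1$ | $1/2$ |
| Theorem 3 | $t$ | $0$ | $0$ |

### 5.2 On the covariate shift

Let $\tau=0$ and $r_X=d\mathcal T_X/d\mathcal S_X$. Every admissible ratio $r'$ satisfies $\mathbf E_{\mathcal S}[r'\mid x]=r_X$. Under covariate shift we have $r=r_X$. If moreover $q<\infty$ and $\beta=\beta_q(\mathcal T\|\mathcal S)$, the equality case of Jensen's inequality forces $r'=r$. Then $\Psi(\ell)=\mathbf E_{\mathcal T}\ell$ for every loss, however large the shift.

For $q=2$, this has a quantitative form that does not assume covariate shift. Admissible ratios satisfy $\|r'-r_X\|_2^2\le\beta^2-\|r_X\|_2^2$. For $0\le\ell\le1$, the Cauchy–Schwarz inequality applied to $\mathbf E_{\mathcal S}[(r'-r)(\ell-\frac12)]$ gives
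$$0\le\Psi(\ell)-\mathbf E_{\mathcal T}\ell\le\sqrt{\beta^2-\|r_X\|_2^2}.$$
Only the part of $\beta$ left unexplained by the marginals loosens the bound.

### 5.3 On robust learning and sensitivity analysis

Frogner et al. (2021) constrain a robust learner's adversary with the marginal of unlabeled data, and prove strong duality for Wasserstein balls. Covariate-dependent dual variables also give sharp bounds in causal inference (Dorn & Guo, 2023; Ji et al., 2023). Asiaee et al. (2026) obtain sharp bounds under a constraint on the conditional likelihood ratio. Theorem 3 carries these ideas over to assumption (1), and we claim no novelty for the duality method. Kepplinger & Vidyashankar (2026) use the target marginal through a second divergence ball. Their finite-sample guarantees rely on an estimate of the density ratio and on bounded overlap.

On the statistical side, the exponent $1/\max(p,2)$ is known for the robust risk of Theorem 2. Duchi & Namkoong (2021) establish it up to logarithms; see also Li (2026). Aigner-Horev et al. (2026) determine the sample complexity for VC classes and the zero-one loss, up to constants in the realizable case and up to logarithms in the agnostic case. These results use no target data. Section 6 treats learned potentials, holds uniformly over posteriors, and loses no logarithm.

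## 6. PAC-Bayesian Generalization Guarantees

**A class of losses and potentials.** Let $\mathcal U$ be the set of functions on $[-1,1]$ of the form
$$u(v)=\int_{[-1,1]}|v-t|\,\mu(dt),$$
where $\mu$ is a finite signed measure. Let $\|u\|$ be the total variation of $\mu$, so that $\sup|u|\le2\|u\|$. The class contains every continuous piecewise affine function. In particular:

- The Gibbs loss $(1-v)/2$ has norm $1/2$.
- The constant $1=\frac12|v-1|+\frac12|v+1|$ has norm $1$. So do the potentials $(1-|v|)/2$ and $(1-v^2)/4=\frac12-\frac14\int_{-1}^1|v-t|\,dt$.
- For $\gamma\in(0,1]$, the ramp $\psi_\gamma(v)=\frac12+\frac{|v-\gamma|-|v|}{2\gamma}$ dominates $\mathbf I[v\le0]$ and has norm at most $\frac12+\frac1\gamma$.

We start from a weighted exponential inequality. It adapts symmetrization and contraction (Ledoux & Talagrand, 1991), which were applied to Kullback–Leibler balls by Meir & Zhang (2003) and Kakade et al. (2008). The proof is in Appendix A.

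**Lemma 6.** *Let $P$ be a distribution on $X\times Y$, let $\widehat P$ be the empirical measure of an $m$-sample from $P$, and let $a\ge0$ be a fixed bounded function. Let $\mathcal G$ be one of the following sets of pairs $(g,\kappa)$.*

1. *The pairs $\big(\xi|V_\rho-t|,\ \mathrm{KL}(\rho\|\pi)\big)$, over all $\rho$ and all $t\in[-1,1]$, for a fixed sign $\xi$. Here $V_\rho$ may be replaced by $yV_\rho$.*
2. *The pairs $\big(-2\,\mathbf I[a>t],\ 0\big)$, over all $t\ge0$.*

*Then, for every $\theta>0$,*
$$\mathbf E\exp\sup_{(g,\kappa)\in\mathcal G}\Big[\theta m\,(P-\widehat P)(ag)-\kappa\Big]\le2\,\big(\mathbf E_P\,e^{8\theta^2a^2}\big)^m .$$

**The generalization bound.** The potential may use its own vote $V_{\rho'}$, over voters $\mathcal H'$ with prior $\pi'$. The basic choice is $(\mathcal H',\pi',\rho')=(\mathcal H,\pi,\rho)$. Put
$$\varepsilon_s(k)=\Big(\frac{\beta^pk}{m_s}\Big)^{1/\max(p,2)},\qquad \varepsilon_t(k)=\sqrt{\frac k{m_t}} .$$

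**Theorem 7.** *For any domains satisfying (1), any priors $\pi,\pi'$ and any $\delta\in(0,1]$, the following holds with probability at least $1-\delta$ over $(S,T)$. For all $\rho,\rho'$ and all $\psi,u\in\mathcal U$, the loss $\ell=\psi(yV_\rho)$ and the potential $\phi=u(V_{\rho'})$ satisfy*
$$\mathbf E_{\mathcal T}\ell\le\widehat{\mathbf E}_T\phi+\beta\|(\ell-\phi)_+\|_{p,S}+\eta[\ell-\phi]+20\big(\|\psi\|+\|u\|\big)\varepsilon_s(k)+8\|u\|\,\varepsilon_t(k), \tag{6}$$
*where $k=\big\lceil\max\{\mathrm{KL}(\rho\|\pi),\ \mathrm{KL}(\rho'\|\pi'),\ \ln(23/\delta)\}\big\rceil$.*

The term $\eta[\ell-\phi]$ is controlled by (2), and it vanishes when $\tau=0$. Given $\beta$, all the other terms are computed from the samples.

*Proof.* Fix an integer $k\ge\ln(23/\delta)$. Write
$$\varepsilon=\varepsilon_s(k),\qquad M=\varepsilon m_s/k,\qquad a=\min(r,M).$$
The weight $a$ is unknown, but it does not depend on the samples.

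*Step 1: truncation.* Let $\bar q=\min(q,2)$. We have
$$\mathbf E_{\mathcal S}r^{\bar q}\le\beta^{p(\bar q-1)}=\varepsilon M^{\bar q-1}.$$
For $q\le2$, the inequality is (1), because $p(q-1)=q$. For $q>2$, Hölder's inequality gives $\mathbf E_{\mathcal S}r^2\le(\mathbf E_{\mathcal S}r)^{2-p}\|r\|_q^p\le\beta^p$. Since $r-a\le r^{\bar q}M^{1-\bar q}$ and $a^2\le r^{\bar q}M^{2-\bar q}$, we obtain
$$\mathbf E_{\mathcal S}(r-a)\le\varepsilon,\qquad \mathbf E_{\mathcal S}a^2\le\varepsilon M. \tag{7}$$

*Step 2: concentration.* Apply Lemma 6 to the source with $\theta=1/(4M)$, so that $\theta m_s=k/(4\varepsilon)$. We have $e^x\le1+1.3x$ on $[0,\frac12]$. With (7), this bounds the right-hand side of the lemma by $2e^{0.65k}$. By Markov's inequality, each supremum exceeds $1.65k$ with probability at most $2e^{-k}$.

We use five classes: the first kind for $yV_\rho$ and for $V_{\rho'}$, each with both signs, and the second kind. Outside an event of probability $10e^{-k}$, for all $t$ and all $\rho,\rho'$ with divergences at most $k$,
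$$\big|(\mathbf E_{\mathcal S}-\widehat{\mathbf E}_S)(ag)\big|\le10.6\,\varepsilon\quad\text{for }g=|yV_\rho-t|\text{ and }g=|V_{\rho'}-t|, \tag{8}$$
$$(\widehat{\mathbf E}_S-\mathbf E_{\mathcal S})\big(a\,\mathbf I[a>t]\big)\le3.3\,\varepsilon. \tag{9}$$
On the target, apply the lemma with weight $1$ and $\theta=\varepsilon_t(k)/2$. Its right-hand side is then $2e^{2k}$. Outside an event of probability $4e^{-k}$,
$$\big|(\mathbf E_{\mathcal T_X}-\widehat{\mathbf E}_T)\,|V_{\rho'}-t|\,\big|\le8\,\varepsilon_t(k). \tag{10}$$
The sum of $14e^{-k}$ over the integers $k\ge\ln(23/\delta)$ is at most $\delta$. We may therefore assume (8)–(10) for every such $k$, and use the $k$ of the statement.

*Step 3: decomposition.* Let $f=\ell-\phi$ and $L=\|\psi\|+\|u\|$, so that $|f|\le2L$. We have
$$\mathbf E_{\mathcal T}\ell=\mathbf E_{\mathcal T_X}\phi+\mathbf E_{\mathcal S}(af)+\mathbf E_{\mathcal S}\big((r-a)f\big)+\int f\,d\nu .$$
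Integrate (8) and (10) against the measures that represent $\psi$ and $u$, and use (7). This gives
$$\mathbf E_{\mathcal T}\ell\le\widehat{\mathbf E}_T\phi+8\|u\|\varepsilon_t(k)+\widehat{\mathbf E}_S(af)+12.6\,L\varepsilon+\eta[f]. \tag{11}$$

*Step 4: Hölder's inequality on the sample.* We claim that
$$\widehat{\mathbf E}_S(af)\le\beta\|f_+\|_{p,S}+6.6\,L\varepsilon. \tag{12}$$
For $q=\infty$, this holds because $a\le\beta$ almost surely. For $q<\infty$, the empirical norm of $a$ may exceed $\beta$, so we also use the boundedness of $f$. For $c>0$ and $z\ge0$, define
$$\Lambda(z)=\max_{0\le s\le2L}\big(zs-c\,s^p/p\big).$$
This function is convex, with $0\le\Lambda(z)\le2Lz$. Hence $\Lambda(z)/z$ is continuous and nondecreasing on $(0,\infty)$, with values in $[0,2L]$. It follows that $\Lambda(z)=\int z\,\mathbf I[z>t]\,\omega(dt)$ for a nonnegative measure $\omega$ on $[0,\infty)$ of mass at most $2L$.

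By (9), $\widehat{\mathbf E}_S\Lambda(a)\le\mathbf E_{\mathcal S}\Lambda(a)+6.6L\varepsilon$ for all $c$ at once. Young's inequality gives $\Lambda(z)\le c^{1-q}z^q/q$. Since $af\le\Lambda(a)+cf_+^p/p$, we get
$$\widehat{\mathbf E}_S(af)\le\frac{c^{1-q}\beta^q}{q}+\frac cp\|f_+\|_{p,S}^p+6.6\,L\varepsilon .$$
The infimum over $c$ gives (12). Substituting (12) into (11) proves the theorem. ∎

Truncating importance weights is standard (e.g., Ma et al., 2023). For bounded weights, Kallus & Zhou (2018) also use the unknown true weights only inside the analysis.

The order of Steps 2 and 4 matters. Let $q\le2$ and $\beta=2$. Let $\mathcal S$ be uniform on $n=\lceil2m_s/\ln m_s\rceil$ points labeled $+1$, and let $\pi$ be uniform on all labelings. Since $m_s\sim\frac12n\ln n$, the coupon collector's theorem shows that some point $j$ is absent from $S$ with probability tending to one. Let $\rho$ be $\pi$ conditioned on $h(j)=-1$, so that $\mathrm{KL}(\rho\|\pi)=\ln2$.

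On the sample, $W_\rho=\frac12$, and the empirical robust risk of Theorem 2 is $\frac12$. Mixing $\mathcal S$ with a mass $n^{-1/p}$ at $j$ keeps $\beta_q\le2$, so the true robust risk is at least $\frac12+\frac12n^{-1/p}$. Any uniform deviation bound for the robust risk therefore pays at least the order $(\ln m_s/m_s)^{1/p}$. Theorem 7 pays only $m_s^{-1/p}$, because the target is fixed before the samples are drawn.

**Optimality for each pair of domains.** With enough auxiliary voters, such as decision stumps with rational thresholds on $\mathbb R^d$, the empirical bound reaches the exact one.

**Corollary 8.** *Suppose that $\mathcal H'$ is countable and generates the $\sigma$-algebra of $X$, and that $\pi'$ gives positive mass to each voter. Fix $\delta$, and fix $\rho$ with $\mathrm{KL}(\rho\|\pi)<\infty$. Let $\ell_0$ be $W_\rho$ or $\mathbf I[yV_\rho\le0]$. Let $\widehat\Psi$ be the infimum of the right-hand side of (6) over $u$, $\rho'$, and $\psi$ such that $\psi(yV_\rho)\ge\ell_0$. Then, almost surely,*
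$$\limsup_{m_s,m_t\to\infty}\widehat\Psi\le\Psi(\ell_0).$$
*Conversely, suppose that for every $\mathcal T'\in\mathcal A$, a statistic upper-bounds $\mathbf E_{\mathcal T'}\ell_0$ with probability at least $1-\delta$. Then it is at least $\Psi(\ell_0)$ with probability at least $1-\delta$.*

*Proof.* The measures $\mathcal S$, $\mathcal T$ and those of $\mathcal O$ are all at most $\lambda$. So $J$ is continuous in both arguments for the $L^p(\lambda)$ norm.

Functions of finitely many voters $h'_1,\dots,h'_n$ are dense in $L^p(\mathcal S_X+\mathcal T_X)$. If $\rho'$ gives these voters weights proportional to $2^{-i}$, then $V_{\rho'}$ determines all their outputs. Each such function is thus of the form $u(V_{\rho'})$, with $u$ piecewise affine and $\mathrm{KL}(\rho'\|\pi')<\infty$. Moreover, $\psi_\gamma(yV_\rho)\to\mathbf I[yV_\rho\le0]$ in $L^p(\lambda)$ as $\gamma\to0$.

We can therefore fix $(\psi,u,\rho')$ for which $J$ is arbitrarily close to $\Psi(\ell_0)$, and apply the strong law of large numbers. For the converse, take the maximizing target of Theorem 3. ∎

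**Optimality of the rate.** Let $\tau=0$, and define
$$\Psi_1(\rho)=\inf_{\|u\|\le1}J(W_\rho,u\circ V_\rho).$$
This is at most the right-hand sides of (3), (4) and Theorem 1. Fix $\mathcal H,\pi,q,\beta,m_s,m_t$ and an integer $K\ge1$. We say that a precision $\varepsilon$ is *achievable* if some function $U(S,T,\rho)$ has the following two properties, for all domains with $\mathcal T\ll\mathcal S$ and $\beta_q(\mathcal T\|\mathcal S)\le\beta$.

- *Validity.* With probability at least $0.95$, $R_{\mathcal T}(G_\rho)\le U(S,T,\rho)$ for all $\rho$ with $\mathrm{KL}(\rho\|\pi)\le K$.
- *Precision.* For each such $\rho$, with probability at least $0.95$, $U(S,T,\rho)\le\Psi_1(\rho)+\varepsilon$.

No restriction is placed on the form of $U$.

**Theorem 9.** *There is a universal constant $C$ such that the following holds. Let $q\in(1,\infty]$, $\beta\ge2$ and $K,m_s,m_t\ge1$, and put $\varepsilon^*=\min\{1,\ \varepsilon_s(K)+\varepsilon_t(K)\}$. The precision $C\varepsilon^*$ is achievable for every $(\mathcal H,\pi)$. There is a pair $(\mathcal H,\pi)$ for which $\varepsilon^*/640$ is not achievable.*

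The proof is in Appendix B. In the worst case, a small precision $\varepsilon$ thus requires, and is obtained with,
$$m_s\asymp\beta^pK\,\varepsilon^{-\max(p,2)}\qquad\text{and}\qquad m_t\asymp K\varepsilon^{-2},$$
where the constants for $m_s$ depend only on $q$. For $q\le2$ and for $q=\infty$, the proof shows that this many source examples are needed even to certify the looser bound of Theorem 1.

## 7. Specialization to Linear Classifiers

Let $X=\mathbb R^d\setminus\{0\}$ and $h_{\mathbf w}(x)=\operatorname{sign}(\mathbf w\cdot x)$. Following Langford & Shawe-Taylor (2002), take the prior $\mathcal N(\mathbf 0,I)$ and the posterior $\mathcal N(\mathbf w,I)$ on weight vectors. The divergence between them is $\|\mathbf w\|^2/2$. The vote is
$$V_{\mathbf w}(x)=\operatorname{Erf}\Big(\frac{\mathbf w\cdot x}{\sqrt2\,\|x\|}\Big),$$
so the majority vote is $h_{\mathbf w}$ itself.

**Corollary 10.** *Under (1), with probability at least $1-\delta$, for all $\mathbf w$, all $s\ge0$ and all $\gamma>0$ with $s+\gamma\le1$,*
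$$R_{\mathcal T}(h_{\mathbf w})\le\widehat{\mathbf E}_T\mathbf I\big[|V_{\mathbf w}|<s+\gamma\big]+\beta\Big(\widehat{\mathbf E}_S\mathbf I\big[yV_{\mathbf w}<-s\big]\Big)^{1/p}+2\eta+\frac{70\,\varepsilon_s(k)+16\,\varepsilon_t(k)}{\gamma},$$
*where $k=\lceil\max\{\|\mathbf w\|^2/2,\ \ln(23/\delta)\}\rceil$.*

*Proof.* Apply Theorem 7 with $\rho'=\rho$, $\psi=\psi_\gamma$ and
$$u(v)=\frac{|v-s-\gamma|+|v+s+\gamma|-|v-s|-|v+s|}{2\gamma}.$$
This function equals $1$ for $|v|\le s$ and decreases linearly to $0$ at $|v|=s+\gamma$. We have $\|u\|\le2/\gamma$ and $\|\psi_\gamma\|+\|u\|\le3.5/\gamma$. Finally, $\psi_\gamma(yv)-u(v)\le\mathbf I[yv<-s]\le1-yv$, so (2) applies with $c=2$. ∎

The bound counts the target points close to the decision boundary and the source points far on the wrong side of it. The threshold $s$ may be tuned on the samples at no extra cost. When the target has a wide empty band around the boundary, the source errors inside that band can be discarded.

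## 8. Conclusion

We have determined the smallest bound on the target risk that the assumptions of Germain et al. (2016) allow. Its empirical version reaches that value in the limit. Over potentials of norm at most one, which include the voters' disagreement, its complexity term is minimax optimal.

Some limits remain. As in the earlier work, $\beta$ and $\eta$ are assumed rather than estimated. Corollary 8 gives no rate, since the best potential may have a large norm. Our constants are not optimized, and the generalization bound of Germain et al. (2016) for $q=\infty$ can be smaller on a given sample, notably when its empirical terms vanish. A union bound allows one to keep the better of the two. Sharper constants, and an experimental study of algorithms that learn $\rho$ and $\phi$ together, are left for future work.

## References

Aigner-Horev, E., Rosenberg, D., and Weiss, R. The sample complexity of distributionally robust PAC learning under Cressie–Read divergences. arXiv:2608.04686, 2026.

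Asiaee, A., Pal, S., Beck, C., and Huling, J. D. Sharp bounds for treatment effect generalization under outcome distribution shift. arXiv:2602.09595, 2026.

Assouad, P. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.

Ben-David, S., Blitzer, J., Crammer, K., Kulesza, A., Pereira, F., and Vaughan, J. W. A theory of learning from different domains. *Mach. Learn.*, 2010.

Cortes, C., Mansour, Y., and Mohri, M. Learning bounds for importance weighting. In *NIPS*, 2010.

Dorn, J. and Guo, K. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA*, 2023.

Duchi, J. and Namkoong, H. Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.*, 2021.

Frogner, C., Claici, S., Chien, E., and Solomon, J. Incorporating unlabeled data into distributionally robust learning. *JMLR*, 2021.

Ganin, Y., et al. Domain-adversarial training of neural networks. *JMLR*, 2016.

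Germain, P., Habrard, A., Laviolette, F., and Morvant, E. A PAC-Bayesian approach for domain adaptation with specialization to linear classifiers. In *ICML*, 2013.

Germain, P., Habrard, A., Laviolette, F., and Morvant, E. A new PAC-Bayesian perspective on domain adaptation. In *ICML*, 2016.

Germain, P., Habrard, A., Laviolette, F., and Morvant, E. PAC-Bayes and domain adaptation. *Neurocomputing*, 2020.

Ji, W., Lei, L., and Spector, A. Model-agnostic covariate-assisted inference on partially identified effects. arXiv preprint, 2023.

Kakade, S., Sridharan, K., and Tewari, A. On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. In *NIPS*, 2008.

Kallus, N. and Zhou, A. Confounding-robust policy improvement. In *NeurIPS*, 2018.

Kepplinger, D. and Vidyashankar, A. N. Domain adaptation with target information via doubly-anchored distributionally robust optimization. arXiv:2609.32730, 2026.

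Langford, J. and Shawe-Taylor, J. PAC-Bayes & margins. In *NIPS*, 2002.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Li, Y. Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855, 2026.

Ma, C., Pathak, R., and Wainwright, M. J. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.*, 2023.

Mansour, Y., Mohri, M., and Rostamizadeh, A. Multiple source adaptation and the Rényi divergence. In *UAI*, 2009.

Meir, R. and Zhang, T. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.

Rockafellar, R. T. and Uryasev, S. Optimization of conditional value-at-risk. *J. Risk*, 2000.

Sion, M. On general minimax theorems. *Pacific J. Math.*, 1958.

Tsybakov, A. B. Optimal rates of aggregation. In *COLT*, 2003.

# Supplementary Material

## A. Proof of Lemma 6

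Write $z_i=(x_i,y_i)$ and $a_i=a(z_i)$, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. By Jensen's inequality, replacing $P$ with the empirical measure of an independent sample $(z_i')$ can only increase the left-hand side. By symmetry, we may then multiply each difference $(ag)(z_i')-(ag)(z_i)$ by $\sigma_i$.

The resulting supremum is at most the average of two random variables, each distributed as
$$Z=\sup_{(g,\kappa)\in\mathcal G}\Big[2\theta\sum_i\sigma_ia_ig(z_i)-\kappa\Big].$$
By convexity of the exponential, it suffices to prove that $\mathbf E_\sigma e^Z\le2\exp(8\theta^2\sum_ia_i^2)$ for every fixed sample.

*First kind.* The sign $\xi$ is absorbed by the $\sigma_i$. For any family of real pairs $(b_j,s_j)$, put $A_\pm=\sup_j(b_j\pm s_j)$. Then
$$\sup_j(b_j+|s_j|)=\max(A_+,A_-),\qquad \sup_j(b_j-|s_j|)\le\min(A_+,A_-).$$
So, conditionally on the other signs, removing the absolute value in the $i$-th term does not decrease $\mathbf E_{\sigma_i}e^Z$. We remove all the absolute values in turn.

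The expression is now affine in $t$, so we may restrict to $t=\pm1$. The change of measure inequality $\mathbf E_\rho F-\mathrm{KL}(\rho\|\pi)\le\ln\mathbf E_\pi e^F$ gives
$$\mathbf E_\sigma e^Z\le\sum_{t=\pm1}\ \mathop{\mathbf E}_{h\sim\pi}\prod_i\cosh\big(2\theta a_i(h(x_i)-t)\big)\le2\exp\Big(8\theta^2\sum_ia_i^2\Big).$$
The same argument applies with $y_ih(x_i)$ in place of $h(x_i)$.

*Second kind.* Sort the points by decreasing $a_i$. Then $Z$ is at most the largest partial sum, the empty sum included, of the independent symmetric variables $-4\theta\sigma_ia_i$. Let $\Sigma$ be their total. Lévy's maximal inequality gives $\Pr(Z>x)\le2\Pr(\Sigma>x)$ for $x\ge0$. For $x<0$, the same inequality holds because $\Sigma$ is symmetric. Hence
$$\mathbf E_\sigma e^Z\le2\,\mathbf E_\sigma e^\Sigma\le2\exp\Big(8\theta^2\sum_ia_i^2\Big).\qquad∎$$

## B. Proof of Theorem 9

Write $\varepsilon_s=\varepsilon_s(K)$ and $\varepsilon_t=\varepsilon_t(K)$.

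### B.1 Upper bound

If $\varepsilon^*=1$, take $U=1$. Otherwise, let $U$ be the infimum over $\|u\|\le1$ of the right-hand side of (6), with $\psi(v)=(1-v)/2$, $\rho'=\rho$ and $\delta=0.05$. Validity follows from Theorem 7. Since $k\le7K$, the complexity terms are at most a universal multiple of $\varepsilon^*$.

Fix $\rho$. The choice $u=1$ gives $J=1$, so there is a nonrandom $u$ of norm at most one with $J\le\min\{1,\Psi_1(\rho)+\varepsilon^*\}$. Put $\phi=u(V_\rho)$, so that $|\phi|\le2$. Define
$$g=\tfrac13(W_\rho-\phi)_+,\qquad \mu=\beta^p\mathbf E_{\mathcal S}g^p,\qquad \widehat\mu=\beta^p\widehat{\mathbf E}_Sg^p,\qquad \zeta=\beta^p/m_s .$$
Then $0\le g\le1$. We have $\mu\le1$ because $J\le1$, and $\zeta\le1$ because $\varepsilon_s\le1$.

The variance of $\widehat\mu$ is at most $\mu\zeta$. By Chebyshev's inequality, each of the following holds with probability at least $39/40$:
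$$\sqrt{\widehat\mu}\le\sqrt\mu+\sqrt{10\zeta},\qquad\qquad \widehat{\mathbf E}_T\phi\le\mathbf E_{\mathcal T_X}\phi+\sqrt{160/m_t}.$$
The map $x\mapsto x^{2/p}$ is subadditive for $p\ge2$, and it is $10$-Lipschitz on $[0,5]$ for $p\le2$. In both cases the first inequality gives $\widehat\mu^{1/p}\le\mu^{1/p}+32\varepsilon_s$. The empirical and true source terms are $3\widehat\mu^{1/p}$ and $3\mu^{1/p}$. Hence $U\le\Psi_1(\rho)+C\varepsilon^*$ with probability at least $0.95$.

### B.2 Lower bound

Let $X=\{0,1,2,\dots\}$, and let $\mathcal H$ consist of all voters with $h(0)=1$. Under $\pi$, the other outputs are independent uniform signs. We use posteriors with independent outputs, of means $v_j$. These satisfy $\mathrm{KL}(\rho\|\pi)\le\sum_{j\ge1}v_j^2$. Unspecified means are zero, and the point $0$ always has label $+1$.

**Reduction.** We use the hypercube method of Assouad (1983). Suppose that for each $\sigma\in\{-1,1\}^d$ we have domains $\mathcal T_\sigma\ll\mathcal S_\sigma$ with divergence at most $\beta$, and a posterior $\rho_\sigma$ with $\mathrm{KL}(\rho_\sigma\|\pi)\le K$. Suppose also that, for some $b$ and some $\Delta>0$:

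- **(a)** $R_{\mathcal T_\sigma}(G_{\rho_{\sigma'}})=b-\Delta\langle\sigma,\sigma'\rangle/d$ for all $\sigma,\sigma'$.
- **(b)** $\Psi_1(\rho_\sigma)\le b-\Delta/2$ for the domains $(\mathcal S_\sigma,\mathcal T_\sigma)$.
- **(c)** Flipping one coordinate of $\sigma$ changes the law of $(S,T)$ by at most $1/10$ in total variation.

Then $\Delta/4$ is not achievable. Suppose that $U$ achieves it, and let $\widehat\sigma$ minimize $U(S,T,\rho_{\sigma'})$ over $\sigma'$. For each $\sigma$, with probability at least $0.9$,
$$b-\Delta\langle\sigma,\widehat\sigma\rangle/d\le U(S,T,\rho_{\widehat\sigma})\le U(S,T,\rho_\sigma)\le b-\Delta/4 .$$
It follows that $\mathbf E\langle\sigma,\widehat\sigma\rangle/d\ge0.9/4-0.1=1/8$. But for uniform $\sigma$, condition (c) gives $\mathbf E[\sigma_j\widehat\sigma_j]\le1/10$ for every $j$. This is a contradiction.

We now give three families. Write $\bar\varepsilon_s=\min(1,\varepsilon_s)$ and $\bar\varepsilon_t=\min(1,\varepsilon_t)$. For $0<\gamma\le\frac12$, the Kullback–Leibler divergence between random signs of means $\gamma$ and $-\gamma$ is $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$.

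**Source term, $p\ge2$.** Let $d=K$, $\alpha=\bar\varepsilon_s/20$ and $w=(2\alpha/\beta)^p$, so that $w\le\alpha$. Each point $j\in\{1,\dots,d\}$ has label $\sigma_j$, source mass $w/d$ and target mass $\alpha/d$. The remaining mass is on $0$, where the ratio is at most one. Hence
$$\|r\|_q\le1+\alpha w^{-1/p}=1+\beta/2\le\beta .$$
Take $v_j=\sigma_j$. Then (a) holds with $b=\Delta=\alpha/2$. The choice $u=0$ gives $\Psi_1(\rho_\sigma)=0$, which proves (b). Flipping $\sigma_j$ matters only if $j$ appears in $S$, and this has probability at most $m_sw/K\le10^{-p}$. This proves (c), and $\Delta/4=\bar\varepsilon_s/160$.

**Source term, $p\le2$.** As in lower bounds for convex aggregation (Tsybakov, 2003), we spread a weak signal over many points. Let $d=\lceil20K/\bar\varepsilon_s\rceil$ and $\gamma^2=K/d$, so that $\bar\varepsilon_s/21\le\gamma^2\le\bar\varepsilon_s/20$.

The target marginal is uniform on $\{1,\dots,d\}$, and the label of $j$ has mean $\gamma\sigma_j$. The source equals the target with probability $\beta^{-p}$, and is the point $0$ otherwise. Thus $\|r\|_q=\beta$.

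Take $v_j=\gamma\sigma_j$, so that $\sum_jv_j^2=K$. Then (a) holds with $b=\frac12$ and $\Delta=\gamma^2/2$. The choice $u=0$ gives (b):
$$\Psi_1(\rho_\sigma)\le\big(\mathbf E_{\mathcal T_\sigma}W_{\rho_\sigma}^p\big)^{1/p}\le\big(\mathbf E_{\mathcal T_\sigma}W_{\rho_\sigma}^2\big)^{1/2}=\tfrac12\sqrt{1-\gamma^2}\le\tfrac12-\tfrac{\gamma^2}4 .$$
The divergence between neighboring sample laws is at most
$$\frac{3\gamma^2m_s}{\beta^pd}=\frac{3\gamma^4}{\varepsilon_s^2}\le\frac3{400}.$$
Pinsker's inequality gives (c), and $\Delta/4\ge\bar\varepsilon_s/168$.

In the first family, and in the second when $p=1$, the bound of Theorem 1 at $\rho_\sigma$ equals $b-\Delta$. It therefore also satisfies (b), which justifies the remark after Theorem 9.

**Target term.** Let $d=K$ and $\gamma=\bar\varepsilon_t/20$. Index $2d$ nonzero points by $(j,\xi)\in\{1,\dots,d\}\times\{-1,1\}$, and label them all $+1$. The source is uniform on these points. The target gives mass $(1+\gamma\xi\sigma_j)/(2d)$ to $(j,\xi)$, so $r\le2\le\beta$.

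Take $v_{(j,\xi)}=\xi\sigma_j/2$, whose squares sum to $K/2$. Then (a) holds with $b=\frac12$ and $\Delta=\gamma/4$. The potential $u(v)=(1-v)/2$ equals the loss on the source support. Thus $\Psi_1(\rho_\sigma)\le b-\Delta$, which proves (b). The divergence between neighboring sample laws is at most $3\gamma^2m_t/K\le3/400$, which proves (c). Here $\Delta/4=\bar\varepsilon_t/320$.

Together, the three families show that $\max(\bar\varepsilon_s,\bar\varepsilon_t)/320$ is not achievable. This number is at least $\varepsilon^*/640$. ∎
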